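# A Polynomial Algorithm for the Nonexpansive Fixed Point Problem on CAT(0) Cube Complexes with Application to Multifacility Location in Tree Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study fixed points of a nonexpansive map $F$ on a finite CAT(0) complex of unit Euclidean cubes. The complex is described by a poset with inconsistent pairs on $n$ elements, and it may have exponentially many cubes. The map is given only by an oracle that evaluates it to any requested accuracy. We develop a deterministic algorithm that finds a point $x$ with $d(x,F(x))\le\varepsilon$ in time polynomial in $n$ and $\log(1/\varepsilon)$. It is an ellipsoid method whose centers need not lie in the complex. A bipartite matching problem with node capacities converts each center into a cube. A Euclidean computation on that cube then either solves the problem or combines with the matching to give a cutting plane.

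It follows that a sum of Lipschitz convex functions on the complex can be minimized to high accuracy in polynomial time, given their proximal maps. In particular, we solve the multifacility location problem, which places arbitrarily many points so as to minimize a convex, nondecreasing, Lipschitz function of their distances to one another and to given points. This application includes the Billera-Holmes-Vogtmann space of phylogenetic trees.

## 1. INTRODUCTION

This paper concerns fixed points and location problems in spaces glued together from Euclidean cubes. We write $|x|$ for the Euclidean norm and $a^+$ for $\max\{a,0\}$. The vector $x_C$ agrees with $x$ on the coordinates in $C$ and is zero elsewhere. The accuracy $\varepsilon$ is one of the numbers $1/2,1/4,1/8,\dots$. We begin with the spaces and the problems.

**Cube Complex.** Let $\prec$ be a partial order on $\{1,\dots,n\}$ in which some pairs are declared *inconsistent*. Inconsistent elements have no common upper bound, and a pair remains inconsistent when either member is replaced by a larger element. Define

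$$X=\{x\in[0,1]^n:\ x_i=1 \text{ if } i\prec j \text{ and } x_j>0;\quad x_ix_j=0 \text{ if } i,j \text{ are inconsistent}\}.$$

This set is a union of faces of $[0,1]^n$, which we call its cubes. The distance $d(x,y)$ is the infimum of the Euclidean lengths of polygonal paths in $X$ from $x$ to $y$. The spaces obtained in this way are exactly the finite CAT(0) cube complexes (Ardila, Owen and Sullivant [2012]). We call them *complexes* for short.

**Orthant Space and Tree Space.** Let $G=(V,E)$ be an undirected graph, called the *conflict graph*. The truncated *orthant space* $Y(G)$ consists of the vectors in $[0,1]^V$ whose support is a stable set of $G$. It is the complex with trivial order whose inconsistent pairs are the edges of $G$.

The *tree space* of Billera, Holmes and Vogtmann [2001] is defined in the same way, without the upper bounds on the coordinates. Its nodes are the splits of a fixed leaf set into two parts. Two splits conflict if each part of one meets each part of the other. A point of tree space is a tree with arc lengths.

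**Nonexpansive Fixed Point Problem.** A map $F:X\to X$ is *nonexpansive* if $d(F(x),F(y))\le d(x,y)$ for all $x,y$. An *oracle* for $F$ receives a rational $x\in X$ and a rational $\delta>0$. It returns a rational $y\in X$, of polynomial bit length, with $d(y,F(x))\le\delta$. The problem is to find an *$\varepsilon$-fixed point*, that is, a point $x$ with $d(x,F(x))\le\varepsilon$. An oracle call counts as one step.

**Multifacility Location Problem.** We are given rational points $x^{m+1},\dots,x^{m+p}$ of $X$ and must place $m$ free points $x^1,\dots,x^m$. There are $k$ designated pairs of distinct indices, each involving at least one free point. Let $d_l$ be the distance between the points of the $l$th pair. The objective is to minimize $\Phi(d_1,\dots,d_k)$ to within $\varepsilon$.

We assume that $\Phi:\mathbb R^k\to\mathbb R$ is convex and nondecreasing, and that an oracle evaluates it to any accuracy. We also assume that $|\Phi(r)-\Phi(r')|\le K\sum_l|r_l-r'_l|$ for a given integer $K\ge1$.

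Weighted sums of distances give shortest Steiner trees of a prescribed topology. Weighted sums of squares, continued linearly outside the range of possible distances, give discrete harmonic maps. Mixtures of the two give total variation smoothing of a sequence of phylogenetic trees. The weights may be arbitrary nonnegative rationals written in binary.

Our starting point is the paper of Ahuja and Orlin [1998] on the inverse spanning tree problem. That problem places one point on a line for each arc, attracts it to the cost of the arc, and couples the points in pairs. They show that its dual is a bipartite node weighted matching problem on a *path graph*, which joins each nontree arc to the tree arcs between its endpoints.

A path graph is also a conflict graph of splits. To see this, attach one leaf to every node of the tree, and for each nontree arc attach a further leaf to each of its endpoints. The split defined by a tree arc conflicts with the split isolating such a pair of leaves exactly when the tree arc lies between them. This leads us to ask whether matchings in conflict graphs can solve problems with coupled points when the line is replaced by tree space or by an arbitrary complex.

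We show that they can, and that no objective function is needed. We solve the nonexpansive fixed point problem in polynomial time with $O(n^4\log^2(n/\varepsilon))$ oracle calls on an orthant space (Theorem 1), and with $O(n^6\log^2(n/\varepsilon))$ calls on any complex (Theorem 2). Polynomial algorithms for multifacility location, and for convex minimization and convex feasibility with proximal or projection oracles, follow (Theorem 3). We do not improve the running time for the inverse spanning tree problem itself.

In Euclidean space, the ellipsoid method solves the fixed point problem (Huang, Khachiyan and Sikorski [1999]). For CAT(0) spaces, averaging iterations give bounds polynomial in $1/\varepsilon$ (Leuştean [2007]), and the proximal splitting method of Bačák [2014a] also converges slowly. Geodesics can be computed in polynomial time in tree space (Owen and Provan [2011]), in orthant spaces (Miller, Owen and Provan [2015]), and to high accuracy in all complexes (Hayashi [2021]).

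The closest earlier method is that of Goodwin, Lewis, López-Acedo and Nicolae [2024]. They minimize a convex function by Euclidean cutting planes on one cube at a time and prove finite termination, without a polynomial bound on the number of cubes visited. Our main new step is a second cutting plane method that chooses the cubes. The Riemannian question of a polynomial, linearly convergent method was posed by Criscitiello, Martínez-Rubio and Boumal [2023].

Multifacility location with rectilinear distances, including those of median spaces, reduces to minimum cuts (Picard and Ratliff [1978], Chepoi [1996]). That reduction separates the coordinates and does not apply to $d$. The case of one free point, which includes means and medians, has its own literature, and we claim no priority for it. For general nonexpansive maps and general multifacility location, we know of no earlier bound polynomial in the input length and $\log(1/\varepsilon)$.

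## 2. APPLICATION TO THE MULTIFACILITY LOCATION PROBLEM

This section reduces convex minimization, and then multifacility location, to the fixed point problem.

### Preliminaries

We always have $|x-y|\le d(x,y)$, with equality when $x$ and $y$ share a cube. Lowering the coordinates one at a time, larger elements first, shows that $d(x,0)\le n$. Thus $X$ has diameter at most $2n$.

Rounding every coordinate down to a multiple of $1/N$ keeps a point in its cube and moves it by at most $\sqrt n/N$. We therefore assume that every point computed to accuracy $\delta$ has $O(\log(n/\delta))$ bits per coordinate. Bit lengths then do not accumulate when maps are composed.

The following facts are standard; see Bridson and Haefliger [1999, Chapter II.2] and Bačák [2014b, Chapters 1 and 2]. Convexity is understood along geodesics.

**Property 1.** *(a) Any two points $x,y$ are joined by a unique geodesic $[x,y]$. If $w\in[x,y]$ and $d(x,w)=\theta\,d(x,y)$, then every $z$ satisfies*

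$$d(z,w)^2\le(1-\theta)\,d(z,x)^2+\theta\,d(z,y)^2-\theta(1-\theta)\,d(x,y)^2. \tag{1}$$

*(b) The distance is convex on $X\times X$. The distance to a nonempty closed convex set is convex, and the nearest point map onto that set is nonexpansive.*

*(c) Let $f$ be convex and continuous, and let $\lambda>0$. The proximal map $J(x)=\arg\min_y\{f(y)+d(x,y)^2/(2\lambda)\}$ is well defined and nonexpansive, and every $z$ satisfies*

$$2\lambda\,[f(J(x))-f(z)]\le d(x,z)^2-d(J(x),z)^2-d(x,J(x))^2. \tag{2}$$

Every nonexpansive $F:X\to X$ has a fixed point. Indeed, for $\theta<1$, the map sending $x$ to the point at fraction $\theta$ of $[0,F(x)]$ is a contraction by (b). Its fixed point is a $(1-\theta)n$-fixed point of $F$, and $X$ is compact.

**Property 2.** *Given rational $x,y\in X$, $s\ge0$ and $\delta>0$, one can compute to accuracy $\delta$ both $d(x,y)$ and the point of $[x,y]$ at distance $\min\{s,d(x,y)\}$ from $x$. The time is polynomial in the input length and $\log(1/\delta)$.*

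**Proof.** Hayashi [2021] computes an explicit path from $x$ to $y$ of length $\ell\le d(x,y)+\eta$, in time polynomial in the input length and $\log(1/\eta)$. Let $z$ be its point at arc length $\min\{s,\ell\}$, and let $w$ be the desired point. Then $d(x,z)\le d(x,w)+\eta$ and $d(z,y)\le d(w,y)+\eta$. Substitution in (1) gives $d(z,w)^2\le 2n\eta+\eta^2$. It suffices to take $\eta$ of order $\delta^2/n$ and to approximate $z$ within its cube. ♦

### Sums of Convex Functions

The next lemma is the one-cycle estimate for the splitting method of Bačák [2014a]. We use it with a fixed step that may be exponentially small. This is affordable because our fixed point algorithm depends only logarithmically on the accuracy.

**Lemma 1.** *Let $f=f_1+\dots+f_k$, where each $f_j$ is convex and $L$-Lipschitz on $X$. Put $\lambda=\varepsilon/(2k^2L^2)$, and let $J_j$ be the proximal map of $f_j$ with parameter $\lambda$. Then $F=J_k\circ\dots\circ J_1$ is nonexpansive, and every $\lambda\varepsilon/(4n)$-fixed point of $F$ minimizes $f$ to within $\varepsilon$.*

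**Proof.** Nonexpansiveness follows from Property 1(c). Taking $z=x$ in (2) shows that each $J_j$ moves a point by at most $\lambda L$.

Let $x$ be the approximate fixed point, and let $z$ minimize $f$. Put $y^0=x$ and $y^j=J_j(y^{j-1})$. Summing (2) over the $k$ steps gives

$$2\lambda\sum_j[f_j(y^j)-f_j(z)]\le d(x,z)^2-d(F(x),z)^2\le 4n\,d(x,F(x))\le\lambda\varepsilon .$$

Since $d(x,y^j)\le k\lambda L$, we have $f_j(x)\le f_j(y^j)+k\lambda L^2$. Hence $f(x)-f(z)\le\varepsilon/2+k^2\lambda L^2=\varepsilon$. ♦

The maps $J_j$ are nonexpansive, so evaluating each to accuracy $\delta/k$ evaluates $F$ to accuracy $\delta$.

### Coupled Points

**Lemma 2.** *The multifacility location problem on $X$ reduces to minimizing a sum of $k+1$ convex, $2kK$-Lipschitz functions on a complex with $mn+2nk$ elements. Their proximal maps can be evaluated in polynomial time.*

**Proof.** A chain of $2n$ elements describes the segment $[0,2n]$. A disjoint union of posets describes the product of their complexes, with the Euclidean product metric. So $X^m\times[0,2n]^k$ is a complex of the stated size. Write its points as $(x^1,\dots,x^m,r)$, and define

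$$f_0=\Phi(r),\qquad f_l=K\,(d_l-r_l)^+\quad(l=1,\dots,k).$$

These functions are convex by Property 1(b), and they are $2kK$-Lipschitz. The assumptions on $\Phi$ give $\sum_{l=0}^k f_l\ge\Phi(d_1,\dots,d_k)$, with equality when $r_l=d_l$ for all $l$. Thus an $\varepsilon$-minimizer of the sum solves the location problem.

The proximal map of $f_0$ changes only $r$, and it minimizes a strongly convex function over a Euclidean box. The ellipsoid method does this in polynomial time from function values (Grötschel, Lovász and Schrijver [1988, Section 4.3]). An error of $\delta^2/(2\lambda)$ in value causes an error of at most $\delta$ in position.

Now let $l\ge1$, and let $\nu\in\{1,2\}$ be the number of free points in the $l$th pair. Put

$$\Delta=(d_l-r_l)^+,\qquad s=\min\{\lambda K,\ \Delta/(\nu+1)\}.$$

We claim that the proximal map of $f_l$ raises $r_l$ by $s$ and moves each free point of the pair a distance $s$ toward the other point. Suppose that a competitor displaces these $\nu+1$ components by a total of $\sigma$. Its proximal objective is at least

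$$K(\Delta-\sigma)^++\frac{\sigma^2}{2\lambda(\nu+1)}.$$

This bound is smallest at $\sigma=(\nu+1)s$. The proposed move is feasible and attains it, which proves the claim. Property 2 computes the move to any accuracy. ♦

Location in tree space reduces to location in an orthant space. Let $G$ be the conflict graph of the splits occurring in the given trees, and let $R>0$ bound their arc lengths. Consider the map that deletes all other splits and caps all lengths at $R$. It sends each polygonal path to a path in $R\cdot Y(G)$ that is no longer, and it fixes $R\cdot Y(G)$ pointwise. Hence distances in $R\cdot Y(G)$ agree with those of tree space, and applying the map to the free points increases no $d_l$. We may therefore work in $Y(G)$, whose description has polynomial size.

## 3. AN ALGORITHM FOR ORTHANT SPACES

In this section, $G=(V,E)$ has $n$ nodes and $F$ is a nonexpansive map of $Y=Y(G)$ into itself. We search for a fixed point by the ellipsoid method in the whole box $[0,1]^V$. A center $q$ usually lies outside $Y$, so $F$ cannot be evaluated there. We use $q$ only to choose a cube and a matching.

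### A Formula for the Distance

For $y,z\in Y$, call an ordered pair $(i,j)$ a *clash* if $i$ and $j$ are adjacent, $y_i>0$ and $z_j>0$. Define

$$\kappa(y,z)=\inf\Big\{\sum_i s_iy_i^2+\sum_j t_jz_j^2:\ s,t\ge0,\ \ s_it_j\ge1\text{ for every clash }(i,j)\Big\}. \tag{3}$$

The next lemma is a variational form of the description of geodesics by Owen and Provan [2011] and Miller, Owen and Provan [2015]. We include a direct proof.

**Lemma 3.** *For all $y,z\in Y$, we have $d(y,z)^2=|y-z|^2+\kappa(y,z)$.*

**Proof.** If $(i,j)$ is a clash, then $z_i=0$ and $y_j=0$. So no node is both the first member of a clash and the second member of a clash.

Take a polygonal path $\gamma$ in $Y$ from $y$ to $z$, traversed at constant speed on $[0,1]$. Its squared length is $\sum_h\int_0^1\dot\gamma_h^2$. For a first member $i$, let $\tau_i$ be the first time at which $\gamma_i=0$. For a second member $j$, let $\tau_j$ be the last time at which $\gamma_j=0$. In a clash $(i,j)$, the coordinate $\gamma_j$ vanishes on $[0,\tau_i]$, so $0<\tau_i\le\tau_j<1$. Set

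$$s_i=\frac{1-\tau_i}{\tau_i},\qquad t_j=\frac{\tau_j}{1-\tau_j}, \tag{4}$$

and set all other entries of $s$ and $t$ to zero. The inequality $\tau_i\le\tau_j$ is equivalent to $s_it_j\ge1$, so $(s,t)$ is feasible in (3).

By the Cauchy-Schwarz inequality, a first member contributes at least $y_i^2/\tau_i=y_i^2+s_iy_i^2$ to the squared length. A second member contributes at least $z_j^2/(1-\tau_j)=z_j^2+t_jz_j^2$. Any other node $h$ contributes at least $(y_h-z_h)^2$. Hence $d(y,z)^2\ge|y-z|^2+\kappa(y,z)$.

Conversely, take a feasible $(s,t)$ and define the times of the clash members by (4). Lower each first member linearly to zero during $[0,\tau_i]$, and raise each second member linearly from zero during $[\tau_j,1]$. Move every other coordinate linearly during $[0,1]$. The two members of a clash are never positive together, so this path lies in $Y$. Its squared length is at most $\sum_h\int_0^1\dot\gamma_h^2$, which is at most $|y-z|^2$ plus the cost of $(s,t)$. ♦

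### The Matching Problem

For $W\subseteq V$, let $\Gamma(W)$ be the set of nodes adjacent to some node of $W$. Given $q\in[0,1]^V$, we assign the weight $q_i^2$ to node $i$. Squared lengths also serve as node weights in the algorithm of Owen and Provan. The set $C$ in the next lemma is a critical independent set, and its construction is classical (Nemhauser and Trotter [1975], Ageev [1994]).

**Lemma 4.** *Given a rational $q\in[0,1]^V$, two maximum flow computations yield a stable set $C$ and rational numbers $\beta_{ij}\ge0$ such that*

$$\beta_{ij}>0\ \text{ only if } i\text{ and }j\text{ are adjacent},\ i\notin C\text{ and } j\notin\Gamma(C), \tag{5a}$$

$$\sum_j\beta_{ij}=q_i^2\quad\text{for each } i\notin C, \tag{5b}$$

$$\sum_i\beta_{ij}\le q_j^2\quad\text{for each } j\in V. \tag{5c}$$

**Proof.** Write $a(W)=\sum_{i\in W}q_i^2$. Build a network with a left and a right copy of $V$. Join the source to each left node $i$, and each right node $i$ to the sink, by arcs of capacity $q_i^2$. Join left node $i$ to right node $j$ by an arc of infinite capacity whenever $i$ and $j$ are adjacent.

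The cheapest cut whose source side contains exactly the left nodes $W$ has capacity $a(V)-a(W)+a(\Gamma(W))$. A minimum cut therefore gives a set $W$ of maximum surplus $a(W)-a(\Gamma(W))$.

Let $C=W\setminus\Gamma(W)$. This set is stable, and $\Gamma(C)\subseteq\Gamma(W)\setminus W$. Its surplus is thus at least that of $W$, and so is maximum as well. Comparing $C$ with $C\cup U$ gives

$$a(U)\le a(\Gamma(U)\setminus\Gamma(C))\quad\text{for every }U\subseteq V\setminus C.$$

Now delete the left nodes $C$ and the right nodes $\Gamma(C)$. By the last inequality and the max-flow min-cut theorem, a maximum flow saturates all remaining source arcs. Let $\beta_{ij}$ be its value on the arc from left node $i$ to right node $j$. ♦

### The Cutting Plane

Fix $q$, $C$ and $\beta$ as in Lemma 4. For a vector $v\ge0$ that vanishes on $C$, define

$$u_j=\sum_{i:\ \beta_{ij}>0}\frac{\beta_{ij}\,v_i}{q_iq_j},\qquad g(v)=v-u. \tag{6}$$

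The denominators are positive by (5b) and (5c). The following lemma is the central step. It bounds a difference of squared distances in $Y$ from below by means of a linear function that vanishes at $q$.

**Lemma 5.** *Let $y\in Y$, $x=y_C$, $v=y-x$ and $g=g(v)$. Then $g\cdot q=0$ and $|g|\le2|v|$. Moreover, every $z\in Y$ satisfies*

$$d(y,z)^2-d(x,z)^2\ \ge\ |v|^2-2\,g\cdot z. \tag{7}$$

**Proof.** All sums containing $\beta_{ij}$ range over its positive entries. By (5b), $u\cdot q=\sum_{i,j}\beta_{ij}v_i/q_i=v\cdot q$. Thus $g\cdot q=0$.

The Cauchy-Schwarz inequality and (5c) give

$$u_j^2\le\Big(\sum_i\frac{\beta_{ij}}{q_j^2}\Big)\Big(\sum_i\frac{\beta_{ij}v_i^2}{q_i^2}\Big)\le\sum_i\frac{\beta_{ij}v_i^2}{q_i^2}.$$

Summing over $j$ and using (5b), we obtain $|u|\le|v|$. Hence $|g|\le2|v|$.

To prove (7), take any $(s,t)$ that is feasible for $\kappa(y,z)$, and divide its cost into two parts:

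$$\Big[\sum_{i\in C}s_ix_i^2+\sum_{j\in\Gamma(C)}t_jz_j^2\Big]+\Big[\sum_{i\notin C}s_iv_i^2+\sum_{j\notin\Gamma(C)}t_jz_j^2\Big].$$

Every clash $(i,j)$ of $x$ and $z$ is a clash of $y$ and $z$ with $i\in C$ and $j\in\Gamma(C)$. So $(s_C,t_{\Gamma(C)})$ is feasible for $\kappa(x,z)$, and the first part is at least $\kappa(x,z)$.

By (5a)–(5c), the second part is at least

$$\sum_{i,j}\beta_{ij}\Big(\frac{s_iv_i^2}{q_i^2}+\frac{t_jz_j^2}{q_j^2}\Big)\ \ge\ 2\sum_{i,j}\beta_{ij}\frac{v_iz_j}{q_iq_j}\ =\ 2\,u\cdot z.$$

The displayed inequality holds term by term. It is trivial when $v_iz_j=0$. Otherwise $(i,j)$ is a clash of $y$ and $z$, so $s_it_j\ge1$, and we apply the inequality of arithmetic and geometric means.

Taking the infimum gives $\kappa(y,z)\ge\kappa(x,z)+2u\cdot z$. Since $v\cdot x=0$, we also have $|y-z|^2-|x-z|^2=|v|^2-2v\cdot z$. Adding these relations and applying Lemma 3 gives (7). ♦

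### Solving the Problem on One Cube

We use the ellipsoid method in the following form.

**Property 3.** *Let $z\in[0,1]^k$ be an unknown point, and let $0<\rho\le1/2$. Suppose that a procedure, given a rational $q\in[0,1]^k$, either stops or returns a nonzero rational vector $g$ with $g\cdot(z-q)\ge\rho|g|$. Then the ellipsoid method makes it stop within $O(k^2\log(k/\rho))$ calls. The queries have bit length polynomial in $k$ and $\log(1/\rho)$. The other work is polynomial in these quantities and the lengths of the answers.*

This is the central-cut method of Grötschel, Lovász and Schrijver [1988, Theorem 3.2.1], applied to the set of points of the box within distance $\rho$ of $z$. That set has volume at least $(\rho/\sqrt k)^k$, and every answer is a valid cut for it. A center outside the box is cut off by a facet of the box.

The next lemma is the Euclidean fixed point method mentioned in Section 1, with allowance for evaluation errors.

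**Lemma 6.** *Given a stable set $C$ and a rational $0<\delta\le1/2$, one can find $y\in Y$ with $d(y,F(y_C))\le2\delta$ in polynomial time, using $O(n^2\log(n/\delta))$ oracle calls.*

**Proof.** If $C$ is empty, evaluate $F(0)$. Otherwise, consider the map $x\mapsto F(x)_C$ on the cube $[0,1]^C$. It is nonexpansive in the Euclidean norm, because

$$|F(x)_C-F(x')_C|\le d(F(x),F(x'))\le d(x,x')=|x-x'|.$$

It therefore has a fixed point $w$.

Given a query $x$ in this cube, obtain $y$ with $d(y,F(x))\le\delta^2/(4n)$, and put $h=y_C-x$. If $|h|\le\delta$, stop. In this case,

$$d(y,F(y_C))\le d(y,F(x))+|x-y_C|\le2\delta .$$

Otherwise, use the bound $|w-y_C|\le|w-x|+\delta^2/(4n)$. Both norms are at most $\sqrt n$, so

$$|h|^2-2h\cdot(w-x)=|w-y_C|^2-|w-x|^2\le\delta^2/2 .$$

Thus $h\cdot(w-x)\ge|h|^2/4\ge(\delta/4)|h|$. Return $h$, and apply Property 3 with $\rho=\delta/4$. ♦

Figure 1 combines these steps.

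```
algorithm orthant-fixed-point(G, F, ε);
begin
    δ := ε²/(64n);
    start the ellipsoid method on [0,1]^V with ρ := ε/16;
    repeat
    begin
        let q be the next query of the ellipsoid method;
        compute the stable set C and the matching β for q (Lemma 4);
        compute y with d(y, F(y_C)) ≤ 2δ (Lemma 6);
        x := y_C and v := y − x;
        if |v| ≤ ε/2 then return x
        else answer the query with the vector g(v) of (6);
    end;
end;
```

**Figure 1. The fixed point algorithm for orthant spaces.**

If the algorithm returns $x$, then $d(x,F(x))\le|v|+2\delta\le\varepsilon$, because $x$ and $y$ share a cube.

To bound the number of iterations, fix one fixed point $z$ of $F$ for the entire run. Consider an iteration with $|v|>\varepsilon/2$. Nonexpansiveness gives

$$d(y,z)\le d(F(x),z)+2\delta\le d(x,z)+2\delta .$$

Since the diameter is at most $2n$, it follows that

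$$d(y,z)^2-d(x,z)^2\le8n\delta=\varepsilon^2/8\le|v|^2/2 .$$

Lemma 5 now gives $g\cdot z\ge|v|^2/4>0$, so $g\ne0$. Using $g\cdot q=0$ and $|g|\le2|v|$, we obtain

$$g\cdot(z-q)\ \ge\ |v|^2/4\ \ge\ (\varepsilon/16)\,|g| .$$

By Property 3, there are $O(n^2\log(n/\varepsilon))$ iterations. Each performs two maximum flow computations and $O(n^2\log(n/\varepsilon))$ oracle calls. All numbers in (6) are rationals of polynomial bit length. We have established the following result.

**Theorem 1.** *Let $G$ have $n$ nodes, and let $F:Y(G)\to Y(G)$ be a nonexpansive map given by an oracle. The algorithm of Figure 1 finds an $\varepsilon$-fixed point with $O(n^4\log^2(n/\varepsilon))$ oracle calls, in time polynomial in $n$ and $\log(1/\varepsilon)$.*

## 4. AN ALGORITHM FOR GENERAL COMPLEXES

We now reduce the problem on an arbitrary complex to $O(n^2)$ problems on orthant spaces. Every ball of radius $1/4$ lies in the star of a vertex, and a star is an orthant space. Hayashi [2021] uses stars in the same way to compute geodesics. We then show that solving the problem on a ball either finishes the computation or brings us closer to a fixed point.

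### The Star of a Vertex

Fix $c\in X$, and let $I=\{i:c_i>1/2\}$. This set is a *consistent ideal*: it is closed downward and contains no inconsistent pair. Let $b$ be its incidence vector.

Let $V$ consist of the maximal elements of $I$ and the elements $j\notin I$ for which $I\cup\{j\}$ is a consistent ideal. Define a graph $G$ on $V$ with two kinds of edges:

- $i\in V\cap I$ is joined to $j\in V\setminus I$ if $i\prec j$;
- two elements of $V\setminus I$ are joined if they are inconsistent.

For $x\in X$, put $\pi(x)=(|x_i-b_i|)_{i\in V}$. For $p\in Y(G)$, let $\iota(p)$ have coordinate $|b_i-p_i|$ for $i\in V$, and coordinate $b_i$ otherwise.

**Lemma 7.** *The maps $\pi:X\to Y(G)$ and $\iota:Y(G)\to X$ are well defined and nonexpansive. If $d(c,x)\le1/4$, then $\iota(\pi(x))=x$.*

**Proof.** The constraints defining $X$ prevent two adjacent coordinates of $\pi(x)$ from both being positive. So $\pi(x)\in Y(G)$.

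Next let $x=\iota(p)$, and suppose that $i\prec j$ and $x_j>0$. If $j\in I$, then $i$ is a nonmaximal element of $I$, so $x_i=1$. Otherwise $j\in V\setminus I$ and $i\in I$. Then either $i\notin V$, or $i$ is adjacent to $j$ and $p_i=0$. In both cases $x_i=1$.

The support of $x$ lies in $I\cup V$. Any inconsistent pair in this set lies in $V\setminus I$ and is an edge of $G$, so its coordinates are not both positive. Thus $\iota(p)\in X$.

Both maps are affine and increase no Euclidean distance. They therefore increase no path length and are nonexpansive.

Finally, let $d(c,x)\le1/4$. Then $|x_i-b_i|\le3/4$ for every $i$, so $x$ is positive on $I$ and less than $1$ outside $I$. If $i\in I$ and $x_i<1$, then every element above $i$ has coordinate zero, and so $i$ is maximal in $I$. If $j\notin I$ and $x_j>0$, then every element below $j$ has coordinate $1$ and belongs to $I$. Such a $j$ is also consistent with every element of $I$. Hence $x$ differs from $b$ only on $V$, which gives $\iota(\pi(x))=x$. ♦

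### Moving the Ball

Let $P_c$ be the nearest point map onto the ball of radius $1/4$ about $c$. It sends $y$ to the point of $[c,y]$ at distance $\min\{1/4,d(c,y)\}$ from $c$. By Property 1(b) and Lemma 7,

$$F_c=\pi\circ P_c\circ F\circ\iota$$

is a nonexpansive map of $Y(G)$ into itself. By Property 2, we can evaluate it with one call to the oracle for $F$ and polynomial additional work. Figure 2 states the algorithm.

```
algorithm complex-fixed-point(X, F, ε);
begin
    η := the largest power of 1/2 not exceeding ε/(256n);
    c := 0;
    repeat
    begin
        construct G, π, ι and F_c for the center c;
        p := orthant-fixed-point(G, F_c, η);
        x := ι(p);
        estimate d(x, F(x)) to within ε/4;
        if the estimate is at most 3ε/4 then return x
        else c := x;
    end;
end;
```

**Figure 2. The fixed point algorithm for general complexes.**

A returned point is an $\varepsilon$-fixed point by the stopping test. The progress estimate below follows the usual argument for the proximal point method (Rockafellar [1976]).

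**Lemma 8.** *Let $z$ be a fixed point of $F$. In every iteration that does not return, $d(z,x)^2\le d(z,c)^2-1/32$.*

**Proof.** Put $y=F(x)$ and $w=P_c(y)$. Since $F_c(p)=\pi(w)$ and $\iota(\pi(w))=w$, Lemma 7 gives $d(x,w)\le\eta$.

The failed stopping test gives $d(x,y)>\varepsilon/2$. Hence $s=d(w,y)\ge\varepsilon/4$. In particular, $y$ lies outside the ball, and $w$ is the point of $[c,y]$ at distance $r=1/4$ from $c$. Inequality (1), multiplied by $r+s$, reads

$$(r+s)\,d(z,w)^2\le s\,d(z,c)^2+r\,d(z,y)^2-rs(r+s). \tag{8}$$

Nonexpansiveness and the diameter bound give

$$d(z,y)^2\le d(z,x)^2\le d(z,w)^2+4n\eta. \tag{9}$$

Substitute (9) in (8), divide by $s$, and use $r/s\le1/\varepsilon$. This yields

$$d(z,w)^2\le d(z,c)^2-r^2+4n\eta/\varepsilon .$$

Applying (9) once more gives $d(z,x)^2\le d(z,c)^2-1/16+8n\eta/\varepsilon$. The last term is at most $1/32$. ♦

### Worst-Case Complexity

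Initially $d(z,c)\le n$, so Lemma 8 allows at most $32n^2+1$ iterations. Each applies Theorem 1 to a graph with at most $n$ nodes, with $\log(1/\eta)=O(\log(n/\varepsilon))$. By the rounding convention of Section 2, the bit lengths of the centers do not grow from one iteration to the next. This proves our main result.

**Theorem 2.** *Let $X$ be a finite CAT(0) complex of unit cubes, given by a poset with inconsistent pairs on $n$ elements. Let $F:X\to X$ be a nonexpansive map given by an oracle. The deterministic algorithm of Figure 2 finds a point $x$ with $d(x,F(x))\le\varepsilon$. It makes $O(n^6\log^2(n/\varepsilon))$ oracle calls and runs in time polynomial in $n$ and $\log(1/\varepsilon)$.*

If $F$ is a contraction with factor $1-\gamma$, then a $\gamma\varepsilon$-fixed point lies within distance $\varepsilon$ of the unique fixed point. That point can therefore be approximated in time polynomial in $n$, $\log(1/\gamma)$ and $\log(1/\varepsilon)$.

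Combining Theorem 2 with Section 2 gives the applications.

**Theorem 3.** *Let $X$ be as in Theorem 2. Each of the following problems can be solved to additive error $\varepsilon$ in the objective, deterministically and in time polynomial in the input length and $\log(1/\varepsilon)$. Lipschitz bounds are part of the input and are written in binary.*

*(a) Minimize a sum of listed Lipschitz convex functions on $X$, given oracles for their proximal maps at every rational parameter $\lambda>0$.*

*(b) Minimize the sum of the distances to listed nonempty closed convex subsets of $X$, given oracles for their nearest point maps. If the sets have a common point, this finds a point within $\varepsilon$ of each of them.*

*(c) Solve the multifacility location problem of Section 1, with any number of free points, on $X$ or in tree space.*

**Proof.** Part (a) follows from Lemma 1 and Theorem 2. Part (c) follows from (a), Lemma 2 and the reduction at the end of Section 2.

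For (b), the distance to a closed convex set is convex and $1$-Lipschitz. Let $x$ be at distance $\Delta$ from the set. Any move of length $\sigma$ has proximal objective at least $(\Delta-\sigma)^++\sigma^2/(2\lambda)$. Moving a distance $\min\{\lambda,\Delta\}$ toward the nearest point attains the minimum of this bound. The result is the projection of that nearest point onto the ball of radius $\lambda$ about $x$. It can therefore be evaluated by Properties 1(b) and 2, and (a) applies. ♦

The bound in Theorem 2 is polynomial in the number of poset elements. In tree space, it applies to a general map on trees of bounded arc lengths whose splits come from a given list. The location problem needs no such assumption, because its data supply the list. We leave open whether general maps on bounded parts of tree space admit a bound polynomial in the number of leaves and $\log(1/\varepsilon)$.
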